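# One Kernel Test Matches Every Aggregation Rule for Two-sample Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Many two-sample tests reduce the data to a summary and then apply a decision rule. The maximum mean discrepancy (MMD) sums the differences between within-sample and between-sample similarities, while the maximum-of-difference (MOD) test maximizes them. The best rule depends on the unknown alternative. We determine the worst-case cost of not knowing it. Suppose that a summary of $n$ observations per sample carries at most $B$ nats in total and at most $\log R$ nats about any one observation. We construct a single kernel test that detects every alternative against which some rule has advantage $\epsilon$, using
$$O\big(n\{\sqrt{RB}/\epsilon^{2}+R^{2/3}B^{1/3}/\epsilon^{4/3}\}\big)$$
observations. This order is optimal in all four parameters. As a consequence, for every bounded kernel on every sample space, one test with $n^{1+o(1)}$ observations matches all ways of aggregating the within-minus-between differences, once these are perturbed by a vanishing amount of noise. Without noise, no finite sample size suffices.

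## 1. Introduction

Let $X_1,\ldots,X_n\sim P_1$ and $Y_1,\ldots,Y_n\sim P_2$ be independent observations in a space $\mathcal X$. The two-sample problem is to test
$$H_0:P_1=P_2\quad\text{against}\quad H_1:P_1\ne P_2 .$$
Write $Z_1,\ldots,Z_{2n}$ for the pooled observations and fix a kernel $h$. Let $\hat d_i^{(in)}$ be the average of $h(Z_i,Z_j)$ over the other members of the sample containing $Z_i$. Let $\hat d_i^{(bet)}$ be the average over the opposite sample, and put
$$D_i=\hat d_i^{(in)}-\hat d_i^{(bet)} .$$
The unbiased squared MMD statistic of Gretton et al. (2012) equals $n^{-1}\sum_iD_i$. Pu et al. (2026) observed that its terms can cancel. They proposed the MOD test, which uses the largest studentized $D_i^2$, and discussed the sum of squares as a third option. Their work raises the question of how the $D_i$ should be combined. The next example shows that the answer can lie outside this list.

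**Toy Example.** Take $h(z,z')=zz'$ on $[0,1]$. Let $P_1$ be uniform on $\{0,1\}$ and let $P_2$ be the point mass at $1/2$. Put $V=\sqrt n(\bar X-1/2)$. Then $\sqrt nD_i=X_iV+O(n^{-1/2})$ in the first sample, and $\sqrt nD_i=-V/2$ in the second. Every $D_i$ has mean zero, and both $\sum_iD_i$ and $\max_i nD_i^2$ stay bounded in probability. Yet the empirical variances of $\sqrt nD_i$ in the two samples differ by about $V^2/4$, whereas under any null they differ by $O_p(n^{-1/2})$. Comparing these variances gives a consistent test.

**Why Is Choosing a Rule Hard?** Adding the variance comparison to the list would repair only this example. We want one test that succeeds whenever *any* rule succeeds, including a rule designed with knowledge of $P_1$ and $P_2$. A generic solution is to compute the summary on many independent blocks and compare its laws directly. By Chan et al. (2014), this takes about $k^{2/3}$ blocks for a summary with $k$ possible values, which is exponential in its number of bits.

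**Our Approach.** We compare individual observations instead of whole blocks. A pilot sample lets us simulate data along the segment from $P_1$ to $P_2$. We map each point $z\in\mathcal X$ to the law of the summary when $z$ is inserted into the simulated data. This defines the *influence kernel*. Every successful rule yields a witness function for this kernel, and the size of the kernel is controlled by the information in the summary. A regularized MMD test can therefore detect the witness without knowing the rule.

The resulting test has three main properties.

- **A sharp general guarantee.** Its sample size grows as the square root of the total information in the summary (Theorem 3.2). A lower bound matches the guarantee up to an absolute constant (Theorem 3.3).

- **Almost free aggregation.** Together with a maximum statistic, it matches every rule for combining the perturbed $D_i$, or their studentized versions, at a factor $n^{o(1)}$ in sample size (Theorem 4.1). The bound does not depend on the kernel, the dimension or the distributions.

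- **Wide scope.** The same theorem covers arbitrary rules for fusing kernels, arbitrary analyses of a differentially private release, and the $K$-sample problem. The level is controlled in finite samples throughout.

These results concern sample size. The test is explicit, but we do not claim that it can be computed in polynomial time.

**Paper Outline.** Earlier work is discussed in Section 2. Section 3 presents the test and its optimality. Sections 4–6 apply it to aggregation, kernel fusion and several samples, and Section 7 concludes. All proofs are in the Appendix.

## 2. Related Works

**Kernel Two-sample Tests.** Zhu & Shao (2021) and Yan & Zhang (2023) describe what MMD misses in high dimensions. Song & Chen (2024) and Pu et al. (2026) respond by combining within-sample and between-sample averages differently. For frequency tables, Donoho & Kipnis (2022) combine local differences by higher criticism. Each of these papers analyzes particular rules.

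Other work learns the kernel (Liu et al., 2020), combines several kernels (Schrab et al., 2023; Biggs et al., 2023), or normalizes by a regularized covariance operator (Harchaoui et al., 2007; Hagrass et al., 2024). Our final statistic is of the last type. The new ingredient is the kernel to which it is applied.

**Competitive Testing.** Acharya et al. (2011; 2012) introduced the comparison of one two-sample test with all tests based on a given summary. Their summary is the joint pattern of repeated symbols in two discrete samples. For it, they proved that $n^{3/2}$ observations suffice and $n^{7/6}$ are necessary, up to logarithms. We adopt their viewpoint for arbitrary summaries, and do not claim to improve on that special case.

Chan et al. (2014) found the optimal sample size for comparing two distributions on $k$ symbols; see Lam-Weil et al. (2022) for local refinements. Their upper bound is the case $n=1$ of Theorem 3.2, and we use their lower bound to prove Theorem 3.3. Applying their test to independent blocks is the best previous method we know for a general summary.

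**Information Constraints.** Our conditions use maximal leakage (Issa et al., 2020) and conditional mutual information (Steinke & Zakynthinou, 2020). Barnes et al. (2020) and Acharya et al. (2020) bound traces of information matrices in order to prove lower bounds under communication constraints. We use a related trace bound to construct a test.

Turning a model's sensitivity into a kernel goes back to Jaakkola & Haussler (1998). Extracting a one-observation witness from an $n$-observation test is the idea of the hybrid argument, which we use in the differential form of Russo (1981).

## 3. Influence Kernel Test

### 3.1. Notations and Tests

All spaces are standard Borel and all maps are measurable. Logarithms are natural, $Pf=\int f\,dP$, and $C$ denotes an absolute constant that may change between occurrences.

A *summary* $S$ is a known, possibly randomized, function of two samples $x,y\in\mathcal X^n$. Its conditional density with respect to a $\sigma$-finite measure $\lambda$ is written $\kappa(s\mid x,y)$. A *rule* is a function $\psi$ of $S$ with values in $[0,1]$. Define
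$$\operatorname{Adv}(P_1,P_2)=\max_\psi\big\{E_{P_1,P_2}\psi(S)-E_{P_1,P_1}\psi(S)\big\}.$$
This is the total variation distance between the two laws of $S$. The maximizing rule may depend on $P_1$ and $P_2$. In particular, no level-$\alpha$ test based on $S$ has power above $\alpha+\operatorname{Adv}(P_1,P_2)$.

We say that a test **$\epsilon$-matches $S$ with error $\alpha$** if

- it rejects with probability at most $\alpha$ whenever $P_1=P_2$, and
- it rejects with probability at least $1-\alpha$ whenever $\operatorname{Adv}(P_1,P_2)\ge\epsilon$.

The test has access to raw observations. Its sample size $N$ is the number it uses from each distribution.

We describe a summary by two numbers $R,B\ge1$ and a tolerance $\delta\ge0$.

(C1) For each $i$, $x$ and $y_{-i}$, there is a probability density $q_i(\cdot\mid x,y_{-i})$ such that, for all $y_i$,
$$\int\big\{\kappa(s\mid x,y)-R\,q_i(s\mid x,y_{-i})\big\}_+\,\lambda(ds)\le\delta .$$

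(C2) Fix any $x,y^0,y^1\in\mathcal X^n$ and let $U$ be uniform on $\{0,1\}^n$. If $S$ is computed from $x$ and $(y_1^{U_1},\ldots,y_n^{U_n})$, then $I(U;S)\le B$.

Condition (C1) limits what one observation can reveal. For example, it holds with $\delta=0$ for a deterministic discrete summary that takes at most $R$ values as a single observation varies. Condition (C2) limits what the whole sample can reveal. It always holds with $B=n$, and it holds whenever $S$ has at most $e^B$ possible values.

Given $\epsilon\in(0,1]$, put
$$\Lambda(R,B,\epsilon)=\frac{\sqrt{RB}}{\epsilon^2}+\frac{R^{2/3}B^{1/3}}{\epsilon^{4/3}} .$$
The test is constructed in three steps, on disjoint parts of the data.

First, we learn a feature map. A *pilot* consists of a sample $x\sim P_1^n$ and, for each position $i\le n$, two further observations from each of $P_1$ and $P_2$. Denote their empirical measures by $\hat P_{1,i}$ and $\hat P_{2,i}$. For $t\in[0,1]$ set
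$$\hat M_{t,i}=(1-t)\hat P_{1,i}+t\hat P_{2,i}.$$
We insert a point $z$ at position $i$ and average over the other positions:
$$
\begin{aligned}
p_{i,t}(s\mid z)&=\int\kappa(s\mid x,y_1,\ldots,y_{i-1},z,y_{i+1},\ldots,y_n)\prod_{j\ne i}\hat M_{t,j}(dy_j),\\
q_{i,t}(s)&=\int q_i(s\mid x,y_{-i})\prod_{j\ne i}\hat M_{t,j}(dy_j).
\end{aligned}
$$
Both integrals are finite sums. With $\omega(t)=\sqrt{t(1-t)}$ and $0/0=0$, define
$$\phi(z)(i,t,s)=\omega(t)^{1/2}\,\frac{\min\{p_{i,t}(s\mid z),\,Rq_{i,t}(s)\}}{\sqrt{q_{i,t}(s)}}. \tag{1}$$
We regard $\phi(z)$ as an element of $L^2$ for the product of the uniform probability on $\{1,\ldots,n\}$, Lebesgue measure on $(0,1)$, and $\lambda$. Take $J=\lceil720/\epsilon^2\rceil$ independent pilots and concatenate their maps into $\Phi=J^{-1/2}(\phi_1,\ldots,\phi_J)$. The influence kernel is $\langle\Phi(z),\Phi(z')\rangle$.

Second, we estimate a normalization. Let $m=nL$ with $L=\lceil C_0\Lambda(R,B,\epsilon)\rceil$, where $C_0$ is a large absolute constant. From $2m$ fresh pairs, form
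$$\zeta_j=\sqrt n\{\Phi(Y_j)-\Phi(X_j)\},\qquad \hat\Sigma=\frac1m\sum_{j=m+1}^{2m}\zeta_j\otimes\zeta_j,\qquad \Omega=(\mathrm{Id}+\hat\Sigma)^{-1}.$$

Third, we put $k_{jl}=\langle\zeta_j,\Omega\zeta_l\rangle$ for $j,l\le m$, and reject when
$$\sum_{j\ne l}k_{jl}>2\Big(2\sum_{j\ne l}k_{jl}^2\Big)^{1/2}. \tag{2}$$
To reach error $\alpha$, we repeat the three steps independently $\lceil8\log(1/\alpha)\rceil$ times and take a majority vote. We call this the *influence kernel test*.

### 3.2. Size and Power

The feature map (1) does not involve any rule. The next proposition shows that it is small on average, and that it nevertheless contains a witness for the best rule.

**Proposition 3.1.** *Assume (C1) and (C2) with $\delta\le1/(4n)$. Let $X\sim P_1$, $Y\sim P_2$ and the pilot be independent.*

*(a) We have $\|\phi(Y)-\phi(X)\|^2\le R$ and $nE\|\phi(Y)-\phi(X)\|^2\le8\pi RB$.*

*(b) There is a vector $v$ with $\|v\|^2\le\pi$, depending on the pilot and on $(P_1,P_2)$, such that $f=\langle v,\phi(\cdot)\rangle$ and $\Delta=n(P_2f-P_1f)$ satisfy*
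$$nE\{f(Y)-f(X)\}^2\le11,\qquad E\Delta\ge\operatorname{Adv}(P_1,P_2)-n\delta,\qquad E\Delta^2\le9 .$$

The bound on $E\Delta^2$ rules out a signal carried only by rare pilots. It is the reason that the number of pilots does not grow with $n$. We can now state the main result.

**Theorem 3.2.** *Let $\epsilon\in(0,1]$ and $\alpha\in(0,1/4]$. Assume (C1) and (C2) with $\delta\le\epsilon/(4n)$. Then the influence kernel test $\epsilon$-matches $S$ with error $\alpha$, and*
$$N\le C\log(1/\alpha)\;n\left(\frac{\sqrt{RB}}{\epsilon^2}+\frac{R^{2/3}B^{1/3}}{\epsilon^{4/3}}\right).$$

Three special cases indicate the range of the theorem.

- If $S$ is the decision of an arbitrary two-sample test, we may take $R=2$ and $B=1$. Thus every two-sample test is matched by a learned-kernel test at a constant factor in sample size, for fixed $\epsilon$ and $\alpha$.
- If $n=1$ and $S=Y_1$ takes $k$ values, we may take $R=k$ and $B=1$. This recovers the rate $\sqrt k/\epsilon^2+k^{2/3}/\epsilon^{4/3}$ of Chan et al. (2014).
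- If $S$ is $(\eta,\delta)$-differentially private, we may take $R=e^\eta$ and $B=n$, however large the release is. For fixed $\eta,\epsilon,\alpha$ and $\delta\le\epsilon/(4n)$, one test with $O(n^{3/2})$ observations matches every analysis of that release.

### 3.3. Optimality

Both terms in Theorem 3.2 are needed, even if tests of any form are allowed.

**Theorem 3.3.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $R\ge4$, $2\le B\le n$ and $0<\epsilon\le\epsilon_0$. Then there is a summary satisfying (C1) with $\delta=0$ and (C2), such that every test that $\epsilon$-matches it with error $1/4$ has*
$$N\ge c_0\,n\,\Lambda(R,B,\epsilon).$$

Thus the worst-case price of not knowing the rule is exactly of order $\Lambda(R,B,\epsilon)$. A particular summary may have a smaller price.

## 4. Aggregating Within-sample and Between-sample Differences

We return to the question of the introduction. Let $T_1,\ldots,T_{2n}$ be real scores computed from the data, one for each observation. We require the following for some constant $c$.

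(C3) For each $j$, replacing $Z_j$ moves the vector $(T_i)_{i\ne j}$ by at most $c$ in Euclidean norm. Under every null distribution, $P(\max_i|T_i|>c\sqrt{\log n})\le1/n$.

Lemma A.4 verifies (C3) in two cases, for every kernel with values in $[0,1]$. The first is $T_i=\sqrt nD_i$. The second is the studentized score of Pu et al. (2026), with its variance estimate floored at a constant $v_0\in(0,1]$:
$$T_i=\frac{D_i}{\big\{\big(\frac1{n-1}+\frac1n\big)\max(\hat s_i^2,v_0)\big\}^{1/2}}. \tag{3}$$
Here $\hat s_i^2$ is the unbiased sample variance of $\{h(Z_i,Z_j)\}_{j\ne i}$.

Let $\xi_1,\ldots,\xi_{2n}$ be independent standard normal variables. The summary $S_\sigma$ consists of two unordered lists, containing the values $T_i+\sigma\xi_i$ for the first and the second sample respectively. Rules based on $S_\sigma$ include sums, maxima, sums of powers, higher criticism and the variance comparison of the toy example. They need not be monotone or continuous.

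**Theorem 4.1.** *Assume (C3). Let $\sigma>0$, $a=c/\sigma$, $\epsilon\in(0,1]$, $\alpha\in(0,1/4]$ and $n\ge36/\epsilon$. A maximum test combined with an influence kernel test $\epsilon$-matches $S_\sigma$ with error $\alpha$, and*
$$N\le C\,\frac{\log(1/\alpha)}{\epsilon^2}\;n\log n\;\exp\big(a^2+4a\sqrt{\log n}\big).$$
*In particular, for fixed $c,\epsilon,\alpha$, we have $N\le n^{1+o(1)}$ whenever $\sigma^2\log n\to\infty$.*

The noise level may therefore tend to zero. For the scores $\sqrt nD_i$, it perturbs the squared MMD statistic by a normal variable with standard deviation $\sqrt2\sigma/n$. It moves the maximum by $O_p(\sigma\sqrt{\log n})$, which is then small relative to the $\sqrt{\log n}$ signal in the consistency condition of Pu et al. (2026). The level $\sigma$ refers to a kernel with range $[0,1]$, so a nearly constant kernel should be rescaled first.

Some limit on precision cannot be avoided.

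**Proposition 4.2.** *Let $h$ be a Gaussian kernel on $\mathbb R$, let $T_i=\sqrt nD_i$, and let $n\ge2$. No test with a fixed finite sample size $(1/16)$-matches the noiseless summary $S_0$ with error $1/4$.*

## 5. Fusion of Several Kernels

Biggs et al. (2023) and Pu et al. (2026) fuse $H$ kernels through a soft maximum. Theorem 3.2 allows us to compete with every fusion rule at once.

**Corollary 5.1.** *Fix $\epsilon\in(0,1]$ and $\alpha\in(0,1/4]$, and let $n\to\infty$.*

*(a) Consider $H$ score vectors, each satisfying (C3), with $c$ and $\sigma$ fixed. Let $S$ collect their summaries $S_\sigma$, formed with independent noise. If $H=o(\log n/\log\log n)$, then one test with $N\le n^{1+o(1)}$ $\epsilon$-matches $S$ with error $\alpha$.*

*(b) Consider any number $H$ of positive definite kernels with values in $[0,1]$. Let $W_r$ be $\sqrt n$ times the MMD between the two empirical distributions under the $r$-th kernel. Let $S=(W_r+\sigma\xi_r)_{r\le H}$ with $\sigma=\sqrt{H\log n/n}$. Then one test with $N=O(n\sqrt{H\log n})$ $\epsilon$-matches $S$ with error $\alpha$.*

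## 6. Extension to the K-sample Problem

Now let $S$ summarize $K$ independent samples of size $n$ from $P_1,\ldots,P_K$. Define its advantage as the total variation distance between its laws under $(P_1,\ldots,P_K)$ and $(P_1,\ldots,P_1)$. Matching is defined as before, with null hypothesis $P_1=\cdots=P_K$.

**Corollary 6.1.** *Suppose that (C1) and (C2) hold for each of the samples $2,\ldots,K$, with the remaining samples in the role of $x$ and with $\delta\le\epsilon/(4Kn)$. Then one test with*
$$N\le CK\log(K/\alpha)\,n\,\Lambda(R,B,\epsilon/K)$$
*$\epsilon$-matches $S$ with error $\alpha$.*

## 7. Conclusion

We have found the worst-case sample size needed to compete with all decision rules based on a given summary, and shown that a learned-kernel test attains it. For the perturbed differences underlying MMD and MOD, no aggregation rule saves a polynomial factor in sample size over one fixed test, against any alternative. Two questions remain open. One is whether the factor $\exp\{O(\sqrt{\log n})\}$ in Theorem 4.1 can be made polylogarithmic at fixed $\sigma$. The other is whether the influence kernel for these summaries has an efficient approximation.

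# Appendix

Section A proves the results of Sections 3 and 4. Section B proves the two corollaries.

## A. Technical Proofs

### A.1. Auxiliary Lemmas

Write $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2d\lambda$. This quantity is jointly convex and is at most $\mathrm{KL}(p\|p')$.

**Lemma A.1.** *In the setting of (C2), let $p_i^b$ be the density of $S$ given $U_i=b$. Then $\sum_id_H^2(p_i^0,p_i^1)\le4B$.*

*Proof.* Put $\bar p=(p_i^0+p_i^1)/2$. The triangle inequality for $d_H$ gives
$$I(U_i;S)=\tfrac12\sum_{b}\mathrm{KL}(p_i^b\|\bar p)\ge\tfrac12\sum_bd_H^2(p_i^b,\bar p)\ge\tfrac14d_H^2(p_i^0,p_i^1).$$
Since the $U_i$ are independent, the chain rule gives $\sum_iI(U_i;S)\le I(U;S)\le B$. $\square$

**Lemma A.2.** *Let $p$ and $q$ be normal densities with covariance $\sigma^2\mathrm{Id}$ whose means are at distance at most $a\sigma$. Then $\int(p-R_0q)_+\le n^{-2}$ for $R_0=\exp(a^2/2+2a\sqrt{\log n})$.*

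*Proof.* Under $p$, the variable $\log(p/q)$ has law $N(d^2/2,d^2)$ with $d\le a$. It exceeds $\log R_0$ with probability at most $e^{-2\log n}$. The integral is bounded by this probability. $\square$

The next lemma bounds the information in a noisy unordered list. Han & Niles-Weed (2024) give general results of this kind. Our direct proof uses the Gaussian convolution device of Peikert (2010).

**Lemma A.3.** *Let $n\ge3$ and let $U$ be uniform on $\{0,1\}^n$. Let $T_1,\ldots,T_{2n}$ be functions of $U$ with $|T_i|\le a\sigma\sqrt{\log n}$. Then $I(U;S_\sigma)\le C(1+a)\log^2n$.*

*Proof.* Let $\varphi_s$ denote the $N(0,s^2)$ density. Take $s=\sigma/\sqrt2$ and $\eta=\sigma/\sqrt{\log n}$. For all real $b,u,z$,
$$\varphi_s(u-b)\varphi_s(z-u)=\varphi_\sigma(z-b)\,\varphi_{\sigma/2}\big(u-(b+z)/2\big).$$
By Poisson summation, for every real $b'$,
$$\Big|\eta\sum_{u\in\eta\mathbb Z}\varphi_{\sigma/2}(u-b')-1\Big|\le2\sum_{k\ge1}n^{-\pi^2k^2/2}\le3n^{-4}.$$
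Hence the weights $w_u(b)=\eta\varphi_s(u-b)/(1+3n^{-4})$ satisfy
$$(1-6n^{-4})\,\varphi_\sigma(z-b)\le\sum_{u\in\eta\mathbb Z}w_u(b)\varphi_s(z-u)\le\varphi_\sigma(z-b).$$

Keep only the grid points with $|u|\le(a+3)\sigma\sqrt{\log n}+\eta$. There are $G\le(2a+6)\log n+3$ of them. For $|b|\le a\sigma\sqrt{\log n}$, the discarded weight is at most $2n^{-9}$, so the retained weight is at least $1-7n^{-4}$.

We may therefore generate $T_i+\sigma\xi_i$ as follows. With probability $w_u(T_i)$, select the retained grid point $u$ and add independent $N(0,s^2)$ noise. With the remaining probability, declare a failure and sample from the normalized residual density.

Let $V$ be the pair of histograms of the selected grid points in the two samples, or $V=*$ if any failure occurs. Given a value of $V$ other than $*$, the summary is independent of $U$. Since $P(V=*)\le14n^{-3}$,
$$I(U;S_\sigma)\le I(U;V)+I(U;S_\sigma\mid V)\le\log\{(n+1)^{2G}+1\}+14n^{-3}\cdot n\log2 .$$
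This proves the claim. $\square$

**Lemma A.4.** *Let $h$ take values in $[0,1]$ and let $n\ge2$. Then (C3) holds for $T_i=\sqrt nD_i$ with $c=3$, and for the scores (3) with $c=4v_0^{-3/2}$.*

*Proof.* Replacing $Z_j$ changes each $D_i$ with $i\ne j$ by at most $2/n$. So $(\sqrt nD_i)_{i\ne j}$ moves by at most $\sqrt8$. Under the null, Hoeffding's inequality conditional on $Z_i$ gives $P(|D_i|>u)\le2e^{-2nu^2/3}$. A union bound yields
$$P\big(\max_i\sqrt n|D_i|>3\sqrt{\log n}\big)\le4n^{-5}\le1/n.$$

The scores (3) satisfy $|T_i|\le v_0^{-1/2}\sqrt n|D_i|$, which gives their null bound. Replacing $Z_j$ changes $\hat s_i^2$ by at most $1/n$ for $i\ne j$. As $|D_i|\le1$, it changes $T_i$ by at most
$$\sqrt n\Big(\frac{2}{n}v_0^{-1/2}+\frac1{2n}v_0^{-3/2}\Big)\le\frac{5}{2\sqrt n}v_0^{-3/2}.$$
Summing squares over fewer than $2n$ indices finishes the proof. $\square$

**Lemma A.5** (Chan et al., 2014). *There are absolute constants $c_1,d_0>0$ such that the following holds for $k\ge2$ and $0<d\le d_0$. Suppose a test distinguishes $p_1=p_2$ from $\mathrm{TV}(p_1,p_2)\ge d$ with error at most $1/3$, for all distributions on $k$ symbols. Then it uses at least $c_1\max(\sqrt k/d^2,\;k^{2/3}/d^{4/3})$ observations per sample.*

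### A.2. Proof of Proposition 3.1

*Proof.* We repeatedly use $\int_0^1dt/\omega(t)=\pi$. Step 1 proves (a), and Steps 2–4 prove (b).

**Step 1: the size of the features.** Since $\min(p,Rq)^2/q\le Rp$ and $\omega\le1/2$, we have $\|\phi(z)\|^2\le R/2$. The features are nonnegative, so $\|\phi(z)-\phi(z')\|^2\le R$.

Fix the pilot and $t\in(0,1)$, and write
$$e_{i,t}(z,z')=d_H^2\big(p_{i,t}(\cdot\mid z),p_{i,t}(\cdot\mid z')\big).$$
Draw $y_i^0,y_i^1$ independently from $\hat M_{t,i}$ for every $i$, and apply Lemma A.1. Averaging $p_i^b$ over the pairs at positions other than $i$ gives $p_{i,t}(\cdot\mid y_i^b)$. Joint convexity therefore yields
$$\sum_i\iint e_{i,t}\,d\hat M_{t,i}\,d\hat M_{t,i}\le4B.$$
The left side is at least $2\omega(t)^2\sum_i\iint e_{i,t}\,d\hat P_{1,i}\,d\hat P_{2,i}$. The function $e_{i,t}$ is independent of $(\hat P_{1,i},\hat P_{2,i})$. Taking expectations gives
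$$\sum_iE\,e_{i,t}(X,Y)\le2B/\omega(t)^2. \tag{4}$$

For nonnegative numbers $p,p',q$,
$$|\min(p,Rq)-\min(p',Rq)|\le2\sqrt{Rq}\,\big|\sqrt p-\sqrt{p'}\big|.$$
Together with (1) and (4), this gives
$$nE\|\phi(Y)-\phi(X)\|^2\le4R\int_0^1\omega(t)\sum_iE\,e_{i,t}(X,Y)\,dt\le8\pi RB.$$

**Step 2: the witness.** Let $\psi$ attain the advantage, and define
$$F(y)=\int\psi(s)\kappa(s\mid x,y)\,\lambda(ds),\qquad g_{i,t}(z)=\int\psi(s)\,p_{i,t}(s\mid z)\,\lambda(ds),$$
$$g=\frac1n\sum_i\int_0^1g_{i,t}\,dt,\qquad v(i,t,s)=\omega(t)^{-1/2}\psi(s)\sqrt{q_{i,t}(s)}.$$
Then $\|v\|^2\le\pi$. By (C1) and convexity of the positive part, $\int\{p_{i,t}(\cdot\mid z)-Rq_{i,t}\}_+d\lambda\le\delta$ for every $z$. Hence $f=\langle v,\phi(\cdot)\rangle$ satisfies
$$0\le g-f\le\delta. \tag{5}$$

**Step 3: the variance of the witness.** Condition on $x$, fix $t\in(0,1)$, and put $M_t=(1-t)P_1+tP_2$. Note that
$$P_1+P_2\le M_t/\omega(t)^2. \tag{6}$$
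Let $F=\sum_{A\subset\{1,\ldots,n\}}F_A$ be the orthogonal decomposition of Hoeffding (1948) under $M_t^n$. Each $F_A$ depends only on the coordinates in $A$ and has mean zero in each of them. Since $0\le F\le1$, we have $\sum_{A\ne\emptyset}\|F_A\|^2\le1/4$.

For a mean-zero function $u\in L^2(M_t)$, define two random variables,
$$\mathsf A_ju=\hat M_{t,j}u,\qquad \mathsf D_ju=(\hat P_{2,j}-\hat P_{1,j})u-(P_2-P_1)u.$$
Both are mean-zero functions of the four pilot observations at position $j$. Each empirical measure averages two observations, so
$$
\begin{aligned}
E(\mathsf A_ju)^2&=\tfrac12\{(1-t)^2\operatorname{Var}_{P_1}u+t^2\operatorname{Var}_{P_2}u\}\le\tfrac12\|u\|^2,\\
E(\mathsf D_ju)^2&=\tfrac12\{\operatorname{Var}_{P_1}u+\operatorname{Var}_{P_2}u\}\le\frac{\|u\|^2}{2\omega(t)^2}.
\end{aligned}\tag{7}
$$

Let $\mathsf A_j$ and $\mathsf D_j$ act on the $j$-th coordinate. Then
$$g_{i,t}-M_tg_{i,t}=\sum_{A\ni i}\Big(\prod_{j\in A\setminus\{i\}}\mathsf A_j\Big)F_A. \tag{8}$$
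The summands are functions of $z\sim M_t$ and of the pilot. They are orthogonal, because the summand indexed by $A$ depends only on the positions in $A$ and is centered at each of them. The norm of a tensor product of operators is the product of their norms. Thus (7) gives
$$\sum_iE\operatorname{Var}_{M_t}(g_{i,t})\le\sum_{A\ne\emptyset}|A|\,2^{1-|A|}\|F_A\|^2\le\tfrac14. \tag{9}$$

By (6), $E\{g_{i,t}(Y)-g_{i,t}(X)\}^2\le2E\operatorname{Var}_{M_t}(g_{i,t})/\omega(t)^2$. The Cauchy–Schwarz inequality and (9) now give
$$nE\{g(Y)-g(X)\}^2\le\pi\int_0^1\omega(t)\sum_iE\{g_{i,t}(Y)-g_{i,t}(X)\}^2dt\le\frac{\pi^2}{2}.$$
By (5), $nE\{f(Y)-f(X)\}^2\le\pi^2+2n\delta^2\le11$.

**Step 4: the signal of the witness.** The function $b(t)=\int F\,d(\bigotimes_i\hat M_{t,i})$ is a polynomial in $t$ with values in $[0,1]$ on $[0,1]$. The product rule and the independence of the positions give
$$b'(t)=\sum_i(\hat P_{2,i}-\hat P_{1,i})g_{i,t},\qquad E\{b(1)-b(0)\}=\operatorname{Adv}(P_1,P_2).$$
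Put $\chi_t=b'(t)-\sum_i(P_2-P_1)g_{i,t}$. Integrating over $t$,
$$n(P_2-P_1)g=b(1)-b(0)-\int_0^1\chi_t\,dt. \tag{10}$$
Adding a constant to $g_{i,t}$ does not change $\chi_t$. So (8) yields
$$\chi_t=\sum_{A\ne\emptyset}\ \sum_{i\in A}\mathsf D_i\Big(\prod_{j\in A\setminus\{i\}}\mathsf A_j\Big)F_A.$$
Conditionally on $x$, the inner sums have mean zero and are orthogonal for distinct $A$. We apply (7) and the triangle inequality to each inner sum. Since $k^22^{-k}\le9/8$ for all integers $k\ge1$,
$$E(\chi_t^2\mid x)\le\frac1{\omega(t)^2}\sum_{A\ne\emptyset}|A|^22^{-|A|}\|F_A\|^2\le\frac9{32\,\omega(t)^2}.$$
By Minkowski's inequality, $\int_0^1\chi_t\,dt$ has $L^2$ norm at most $3\pi/\sqrt{32}<1.7$. It also has mean zero.

Finally, (5) shows that $\Delta$ differs from the left side of (10) by at most $n\delta\le1/4$. Hence $E\Delta\ge\operatorname{Adv}(P_1,P_2)-n\delta$, and $(E\Delta^2)^{1/2}\le1+1.7+0.25<3$. $\square$

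### A.3. Proof of Theorem 3.2

*Proof.* One run uses at most $3Jn+2nL\le Cn\Lambda(R,B,\epsilon)$ observations per sample. We show that both of its error probabilities are at most $1/4$. Hoeffding's inequality then gives error at most $\alpha$ for the majority vote.

**Step 1: size.** Suppose $P_1=P_2$, and condition on the pilots and on $\Omega$. The vectors $\zeta_1,\ldots,\zeta_m$ are independent and symmetric, so multiplying them by independent random signs preserves their law. This leaves the right side of (2) unchanged. Over the signs, the left side has mean zero and variance $2\sum_{j\ne l}k_{jl}^2$. Chebyshev's inequality bounds the rejection probability by $1/4$.

**Step 2: signal and noise.** Suppose $\operatorname{Adv}(P_1,P_2)\ge\epsilon$. Conditionally on the pilots, let $\bar\zeta=E\zeta_1$ and $\Sigma=E(\zeta_1\otimes\zeta_1)$. Define
$$\mu=\langle\bar\zeta,\Omega\bar\zeta\rangle,\qquad \rho=\|\Omega^{1/2}\Sigma\Omega^{1/2}\|_{HS},$$
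where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Let $v=J^{-1/2}(v_1,\ldots,v_J)$ concatenate the vectors of Proposition 3.1(b). We identify three events, each of probability at least $19/20$.

First, $\sqrt n\langle v,\bar\zeta\rangle$ is the average of $J$ independent copies of $\Delta$. Its mean is at least $3\epsilon/4$ and its variance is at most $9/J$. Except with probability $36/(J\epsilon^2)\le1/20$, it is at least $\epsilon/4$.

Second, Proposition 3.1(b) and convexity give $E\langle v,(\mathrm{Id}+\hat\Sigma)v\rangle\le\pi+11\le15$. Except with probability $1/20$, this quadratic form is at most $300$.

Third, $\|\Omega\|_{op}\le1$ and $\|\Omega^{1/2}\hat\Sigma\Omega^{1/2}\|_{HS}^2\le\operatorname{tr}\hat\Sigma$. Therefore
$$\rho^2\le2\operatorname{tr}\hat\Sigma+2\|\hat\Sigma-\Sigma\|_{HS}^2.$$
Proposition 3.1(a) gives $\|\zeta_1\|^2\le nR$ and $E\|\zeta_1\|^2\le8\pi RB$. It follows that
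$$E\rho^2\le2E\|\zeta_1\|^2+\frac2mE\|\zeta_1\|^4\le16\pi RB(1+R/L).$$
Except with probability $1/20$, we have $\rho^2\le320\pi RB(1+R/L)$.

On the intersection of the three events, the Cauchy–Schwarz inequality gives
$$\mu\ge\frac{\langle v,\bar\zeta\rangle^2}{\langle v,(\mathrm{Id}+\hat\Sigma)v\rangle}\ge\frac{\epsilon^2}{4800\,n}.$$
Consequently,
$$\Big(\frac{\rho}{m\mu}\Big)^2\le C\Big(\frac{RB}{L^2\epsilon^4}+\frac{R^2B}{L^3\epsilon^4}\Big)\le C(C_0^{-2}+C_0^{-3}).$$
We choose $C_0$ large enough that $r=\rho/(m\mu)\le1/200$ on this intersection.

**Step 3: power.** Condition on the pilots and on $\Omega$, within that intersection. Write
$$\hat\mu=\frac{\sum_{j\ne l}k_{jl}}{m(m-1)},\qquad \hat s^2=\frac{2\sum_{j\ne l}k_{jl}^2}{m^2(m-1)^2},$$
so that (2) reads $\hat\mu>2\hat s$. We have $E\hat\mu=\mu$ and $Ek_{12}^2=\rho^2$. Also,
$$E\langle\zeta_1,\Omega\bar\zeta\rangle^2=\langle\Omega\bar\zeta,\Sigma\Omega\bar\zeta\rangle\le\rho\mu.$$
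The variance formula for U-statistics gives
$$\operatorname{Var}\hat\mu\le\frac{4\rho\mu}m+\frac{4\rho^2}{m^2},\qquad E\hat s^2\le\frac{4\rho^2}{m^2}.$$
By Chebyshev's and Markov's inequalities,
$$P(\hat\mu\le\mu/2)+P(2\hat s\ge\mu/2)\le16r+80r^2<1/10.$$
The total probability of failing to reject is at most $3/20+1/10=1/4$. $\square$

### A.4. Proof of Theorem 3.3

*Proof.* Put $\ell=\lfloor B/2\rfloor$, $r=\lfloor R/2\rfloor$, $k=r\ell$ and $\mathcal X=\{0,1,\ldots,k\}$. The summary ignores $x$. It keeps the first $\ell$ nonzero entries of $y$, or all of them if there are fewer. For each $u\in\{1,\ldots,k\}$, it reports
$$S_u=\#\{\text{kept entries equal to }u\}+G_u.$$
Here the $G_u$ are independent, with $P(G_u=j)=(1-1/r)r^{-j}$ for $j\ge0$.

**Step 1: the conditions.** Fix $y_{-i}$. The set of kept positions depends on $y_i$ only through whether $y_i=0$. Let $q^0$ be the law of $S$ when $y_i=0$. Let $q^1$ be its law when $y_i\ne0$ and any contribution of $y_i$ to the counts is deleted. Since $P(G_u=j-1)\le rP(G_u=j)$, we have $\kappa\le\max(q^0,rq^1)$ for all $y_i$. So (C1) holds with $q_i=(q^0+q^1)/2$ and $\delta=0$.

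For (C2), only the positions where $y_i^0$ or $y_i^1$ is nonzero matter. Read the bits $U_i$ at these positions in order, stopping when $\ell$ nonzero entries have been selected or no such position remains. Each bit selects a nonzero entry with probability at least $1/2$, so the expected number of bits read is at most $2\ell$. The string read determines the counts, and its entropy is its expected length times $\log2$. Thus $I(U;S)\le2\ell\log2\le B$.

**Step 2: the advantage.** Let $w=2\ell/n\le1$. For distributions $p_1,p_2$ on $\{1,\ldots,k\}$, let $P_j$ put mass $1-w$ at $0$ and mass $wp_j(u)$ at $u\ge1$. Set $A=\{u:p_2(u)>p_1(u)\}$ and $\theta_j=p_j(A)$. Then $\theta_2-\theta_1=\mathrm{TV}(p_1,p_2)$.

When $y\sim P_j^n$, the sum $\sum_{u\in A}S_u$ has the law of $\mathrm{Bin}(\nu,\theta_j)+G$. Here $G=\sum_{u\in A}G_u$ has variance at most $4\ell$, and $\nu=\min\{\ell,\mathrm{Bin}(n,w)\}$. A binomial variable with integer mean has that mean as a median, so $P(\nu=\ell)\ge1/2$.

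Let $z_0=\ell\theta_1+EG$, and consider the nondecreasing function
$$\psi(z)=\min\Big\{1,\Big(\frac12+\frac{z-z_0}{16\sqrt\ell}\Big)_+\Big\}.$$
With $Z^-\sim\mathrm{Bin}((\nu-1)_+,\theta)+G$, we have
$$\frac d{d\theta}E\psi\big(\mathrm{Bin}(\nu,\theta)+G\big)=E\big[\nu\{\psi(Z^-+1)-\psi(Z^-)\}\big]\ge0.$$

Suppose $0\le\theta-\theta_1\le\ell^{-1/2}$, and condition on $\nu=\ell$. Then $|EZ^--z_0|\le\sqrt\ell$ and $\operatorname{Var}Z^-\le5\ell$. By Chebyshev's inequality, $|Z^--z_0|\le7\sqrt\ell$ with probability greater than $1/2$. On that event the increment of $\psi$ equals $1/(16\sqrt\ell)$. The derivative is therefore at least $\sqrt\ell/64$ in this range of $\theta$, and
$$\operatorname{Adv}(P_1,P_2)\ge\tfrac1{64}\min\{1,\sqrt\ell\,\mathrm{TV}(p_1,p_2)\}.$$

**Step 3: the reduction.** Take $\epsilon_0=\min(1,d_0)/64$ and $d=64\epsilon/\sqrt\ell$. By Step 2, a test that $\epsilon$-matches $S$ distinguishes $p_1=p_2$ from $\mathrm{TV}(p_1,p_2)\ge d$.

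Simulating $N$ observations from $P_j$ requires $\mathrm{Bin}(N,w)$ observations from $p_j$. Abort if either number exceeds $24Nw$. By Markov's inequality, the error increases to at most $1/4+1/12=1/3$. Lemma A.5 gives
$$\frac{48N\ell}{n}\ge c_1\max\Big(\frac{\sqrt{r\ell}}{d^2},\frac{(r\ell)^{2/3}}{d^{4/3}}\Big).$$
Substituting $d$ and using $r\ge R/4$ and $\ell\ge B/4$ proves the theorem. $\square$

### A.5. Proof of Theorem 4.1

*Proof.* Put $\tau=c\sqrt{\log n}$. Let $S'$ be defined like $S_\sigma$, except that each $T_i$ is clipped to $[-\tau,\tau]$ before noise is added.

**Step 1: the conditions for $S'$.** Lemma A.3 gives (C2) with $B=C(1+a)\log^2n$.

For (C1), consider the ordered noisy vector and let one observation $Z_j$ vary. The density of coordinate $j$ is bounded by $\sup_{|b|\le\tau}\varphi_\sigma(\cdot-b)$, whose integral is
$$R_1=1+\frac{2\tau}{\sqrt{2\pi}\sigma}\le1+a\sqrt{\log n}.$$
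Write this bound as $R_1q'$, where $q'$ is a probability density.

Let $q''$ be the density of the remaining coordinates when $Z_j$ equals a fixed reference point. Clipping does not increase distances, so (C3) allows us to apply Lemma A.2 to these coordinates. If $p'p''$ denotes the true product density, then
$$\int(p'p''-R_1R_0\,q'q'')_+\le\int p'\,(p''-R_0q'')_+\le n^{-2}.$$
For any probability laws $p,q$ we have $\int(p-Rq)_+=\sup_E\{p(E)-Rq(E)\}$. Sorting the two lists therefore cannot increase this quantity. Hence $S'$ satisfies (C1) with
$$\delta=n^{-2},\qquad R=R_0R_1\le\exp\big(a^2/2+3a\sqrt{\log n}\big).$$

Since $n^{-2}\le\epsilon/(8n)$, Theorem 3.2 provides a test that $(\epsilon/2)$-matches $S'$ with error $\alpha/2$. Its sample size obeys the stated bound, because $\Lambda(R,B,\epsilon/2)\le C\epsilon^{-2}R\sqrt B$ and $\sqrt{1+a}\le e^{a\sqrt{\log n}}$.

**Step 2: the maximum test.** Compute the scores on $\lceil8/\epsilon\rceil$ independent blocks, and reject if $\max_i|T_i|>\tau$ in any block. By (C3), the level is at most $9/(\epsilon n)\le1/4$. If
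$$P_{P_1,P_2}\big(\max_i|T_i|>\tau\big)\ge\epsilon/4, \tag{11}$$
the probability of not rejecting is at most $e^{-2}<1/4$. A majority vote over $O(\log(1/\alpha))$ repetitions reduces both errors to $\alpha/2$.

**Step 3: the combination.** Reject when either test rejects. The level is at most $\alpha$. Suppose that $S_\sigma$ has advantage at least $\epsilon$. If (11) holds, the maximum test detects the alternative. Otherwise, clipping changes the alternative law by at most $\epsilon/4$ in total variation, and the null law by at most $1/n$. Then $S'$ has advantage at least $\epsilon/2$, and the test of Step 1 detects the alternative. $\square$

### A.6. Proof of Proposition 4.2

*Proof.* Split $\{1,\ldots,2k\}$ into equal halves $A_1$ and $A_2$. Let $P_j$ put mass $1-w$ at $0$ and spread mass $w=1/(8n)$ uniformly over $A_j$.

Let $E$ be the event that exactly one of the $2n$ observations is nonzero and that it lies in the second sample. Its probability is $nw(1-w)^{2n-1}\ge3/32$. If the nonzero value is $z$, every score in the first sample equals $\{1-h(0,z)\}/\sqrt n$, and this determines $z$.

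Consider the rule that rejects when all first-sample scores equal this value for some $z\in A_2$. On $E$, it always rejects under $(P_1,P_2)$ and never rejects under $(P_1,P_1)$. Two or more nonzero observations occur with probability at most $2n^2w^2=1/32$. In the remaining cases the data have the same law under both hypotheses. The advantage is therefore at least $1/16$.

Now fix $N$ and choose the split uniformly at random. Compare the resulting mixture with the null in which both distributions spread mass $w$ uniformly over $\{1,\ldots,2k\}$. Given the positions of the nonzero observations, and given that their values are distinct, the two laws coincide. Under both laws, the probability of a repeated nonzero value tends to zero as $k\to\infty$. Their total variation distance thus tends to zero, so no test with $N$ observations has level $1/4$ and power $3/4$ for every $k$ and every split. $\square$

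## B. Proofs for Fusion and the K-sample Problem

### B.1. Proof of Corollary 5.1

*Proof.* For (a), follow Section A.5. One observation now has $H$ scores of its own, and replacing it moves the remaining scores by at most $c\sqrt H$. The clipped summary satisfies (C1) with $\delta=n^{-2}$ and
$$R\le(1+a\sqrt{\log n})^H\exp\big(Ha^2/2+2a\sqrt{H\log n}\big)=n^{o(1)}.$$
The $H$ summaries are independent given the data, so their mutual information with $U$ is subadditive. Lemma A.3 gives $B=O(H\log^2n)$. Under the null, clipping occurs with probability at most $H/n=o(1)$. Steps 2 and 3 of Section A.5 therefore apply for large $n$.

For (b), replacing one observation changes each $W_r$ by at most $\sqrt{2/n}$. Lemma A.2 applies with $a=\sqrt{2/\log n}$ and gives (C1) with $R=e^4$ and $\delta=n^{-2}$ for $n\ge3$. Since $0\le W_r\le\sqrt{2n}$, its variance is at most $n/2$. The normal law maximizes entropy at a given variance, so
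$$I(U;S)\le\frac H2\log\Big(1+\frac n{2\sigma^2}\Big)\le H\log n.$$
Theorem 3.2 with $B=H\log n$ completes the proof. $\square$

### B.2. Proof of Corollary 6.1

*Proof.* The proof of Theorem 3.2 uses only three properties of $x$. It is independent of $y$, it has the same law under the two hypotheses being compared, and independent copies of it are available.

For $1\le k\le K$, let $\mathcal L_k$ be the law of $S$ when the first $k$ samples come from $P_1,\ldots,P_k$ and the others come from $P_1$. If $\mathrm{TV}(\mathcal L_K,\mathcal L_1)\ge\epsilon$, then $\mathrm{TV}(\mathcal L_k,\mathcal L_{k-1})\ge\epsilon/K$ for some $k\ge2$.

For each $k\ge2$, apply Theorem 3.2 to the pair $(P_1,P_k)$ with advantage $\epsilon/K$ and error $\alpha/K$. The other $K-1$ samples, distributed as in $\mathcal L_k$, serve as $x$. One copy of $x$ costs at most $Kn$ observations from each distribution. Reject if any of these tests rejects. A union bound controls the level even when the tests share data, and the test for the index $k$ identified above supplies the power. $\square$
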